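\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Bregman proximal alternating linearized minimization with an Itakura--Saito block can fail for every self-concordant barrier on every curved domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the two-step inertial Bregman proximal alternating linearized minimization algorithm when the first block uses a self-concordant barrier of a convex set $C$ and the second block, of dimension at least two, uses the Itakura--Saito distance. Call $C$ curved if its boundary contains a $C^2$ piece that is not flat. For every curved $C$ and every such barrier we construct a nonnegative polynomial of degree at most $12$ for which the iterates fail to converge from an open set of starting points, although the objective values tend to the minimum. This happens under the usual bound on the inertia, also without inertia, and for arbitrarily small steps. Conversely, for the logarithmic barrier of a polyhedron the iterates converge to a critical point, provided that the data are semi-algebraic, the nonsmooth terms are convex with compact domains, and an explicit parameter condition holds. Hence a semi-algebraic convex set without lines has a self-concordant barrier that guarantees convergence in this setting if and only if it is a polyhedron.

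\vskip 0.3cm
\noindent{\bf Key words}: Nonconvex optimization; Proximal alternating linearized minimization; Inertial extrapolation; Itakura--Saito distance; Self-concordant barrier; Kurdyka--{\L}ojasiewicz property.

\section{Introduction}

We consider the two-block problem
\begin{equation}\label{MP}
\min_{x\in\R^l,\ y\in\R^m}\ L(x,y)=f(x)+Q(x,y)+g(y),
\end{equation}
where $Q$ is smooth and possibly nonconvex, and $f,g$ may be nonsmooth.

The proximal alternating minimization method of Attouch et al.\ \cite{ABRS}, its linearized form PALM \cite{BST} and the inertial form iPALM \cite{PS} all come with the same guarantee: under the Kurdyka--{\L}ojasiewicz (KL) property, a bounded sequence of iterates converges. Guo and Zhao \cite{GZ} extended this guarantee to a scheme with two inertial terms and a separate Bregman kernel in each block, recalled below as Algorithm \ref{alg}. Their theorem needs kernels with Lipschitz gradients. In their experiments on fractional programming, however, they try nine pairs of kernels, and the pairs that need the fewest iterations contain the Itakura--Saito distance. Its kernel $-\sum_j\log y_j$ is singular at the boundary, so their theorem does not apply. This suggests a question: \emph{with which kernels can an Itakura--Saito block be paired without losing convergence?}

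For singular kernels, the objective values are well understood in the convex case; see \cite{BBT} and, for logarithmic barriers, De Marchi et al.\ \cite{DMT}. The iterates are more difficult. Chen and So \cite{CS} proved convergence for the Shannon entropy under linear constraints. Chen, Fan and So \cite{CFS} extended this to subanalytic objectives and separable kernels with closed domain. They also showed that their scaled KL inequality fails for the logarithmic kernel, already for a linear objective.

On the negative side, gradient trajectories of smooth non-analytic functions need not converge \cite{AMA}. Bolte and Pauwels \cite{BP} obtained non-convergent mirror descent sequences, and Li and Wei \cite{LW} did so for policy mirror descent. In both works the kernel is built for the purpose. Muramatsu \cite{Mu} showed that affine scaling can converge to a non-optimal point of a semidefinite program, which is a different kind of failure.

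In this paper we answer the question for self-concordant barriers, the standard kernels for a general convex constraint. The first block lives in an open convex set $C$ without lines, and the second is an Itakura--Saito block with $m\ge2$. We prove the following.
\begin{itemize}
\item[(i)] If $\partial C$ contains a non-flat $C^2$ piece, then \emph{every} self-concordant barrier of $C$ fails on some polynomial objective (Theorem \ref{thcurved}). The barrier is given in advance, and no algebraic or analytic property is required of it. The polynomial depends on the barrier and is not claimed to be convex.
\item[(ii)] If $C$ is a polyhedron with its logarithmic barrier, then the iterates have finite length and converge to a critical point (Theorem \ref{thpoly}). Here the data are semi-algebraic, $f$ and $g$ are convex with compact domains, and the parameters satisfy a condition of the form used in \cite{GZ}.
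\item[(iii)] Consequently, among semi-algebraic sets, polyhedra are exactly those that have a self-concordant barrier with such a guarantee (Theorem \ref{thiff}).
\end{itemize}
The failure in (i) comes from pairing two kernels. The logarithmic barrier of a disc gives convergence for polynomial objectives when it is used alone (Proposition \ref{ball}), and so does the Itakura--Saito kernel. Together they fail, in four variables.

To prove (i), we let one Itakura--Saito coordinate tend to zero and use it as a scale on which to view the boundary of $C$. On this scale the iteration is driven by the difference of two vector fields. One is a gradient that we can design. The other is a drift determined by the barrier, and curvature prevents this drift from converging to a gradient. Affine rescaling at a boundary point is a classical device in the geometry of convex domains, see for instance \cite{F}, and the circular valley that we use resembles the example in \cite{AMA}.

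The proof of (ii) applies repeatedly the control function that Kurdyka, Mostowski and Parusi\'nski \cite{KMP} introduced for Thom's gradient conjecture. It also uses curve selection with prescribed orders, an idea from the theory of logarithmic limit sets \cite{Al}.

Section 2 collects the tools. Section 3 states the algorithm and proves the three theorems. Section 4 gives examples, and Section 5 concludes.

\section{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\iota_X$ is the indicator function of $X$, and $C\subset\R^l$ is a nonempty open convex set that contains no line.

\subsection{Bregman distances and barriers}

The Bregman distance of a kernel $\phi$ is $D_\phi(x,x')=\phi(x)-\phi(x')-\ip{\nabla\phi(x')}{x-x'}$. We write $\|u\|_x^2=\ip{\nabla^2\phi(x)u}{u}$ and denote the dual norm by $\|\cdot\|_x^*$.

\begin{definition}
A \emph{barrier} of $C$ is a positive multiple of a self-concordant barrier, that is, of a convex $C^3$ function $\phi:C\to\R$ that tends to $+\infty$ at $\partial C$ and satisfies $|D^3\phi(x)[u,u,u]|\le2\|u\|_x^3$ and $\ip{\nabla\phi(x)}{u}^2\le\nu\|u\|_x^2$ for some $\nu$.
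\end{definition}

For every barrier there are constants $c_\phi,C_\phi>0$ with the following properties \cite[Sections 4.1--4.2]{N}. For all $x\in C$:
\begin{itemize}
\item[(B1)] if $\|u\|_x<c_\phi$, then $x+u\in C$;
\item[(B2)] if $x+u\in C$ and $x-u\in C$, then $\|u\|_x\le C_\phi$;
\item[(B3)] $|D^3\phi(x)[u,v,w]|\le C_\phi\|u\|_x\|v\|_x\|w\|_x$.
\end{itemize}
Since $\overline C$ contains no line, (B1) shows that $\phi$ is strongly convex on each bounded part of $C$.

\subsection{Curved domains}

\begin{definition}
The set $C$ is \emph{curved} if some relatively open part of $\partial C$ is a $C^2$ hypersurface whose second fundamental form is not identically zero.
\end{definition}

\begin{lemma}\label{semi}
If $C$ is semi-algebraic and not curved, then $C$ is an open polyhedron.
\end{lemma}
\begin{proof}
Outside a nowhere dense semi-algebraic subset, $\partial C$ is a $C^2$ hypersurface with finitely many components. Each component is flat, so it lies in a supporting hyperplane. The intersection of the corresponding open half-spaces is connected, contains $C$ and misses $\partial C$. Hence it equals $C$.
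\end{proof}

\begin{lemma}\label{chart}
Let $C$ be curved. After a rigid motion there are coordinates $x=(\xi,\eta,\zeta)\in\R\times\R^s\times\R^{l-1-s}$, with $s\ge1$, such that $C\subset\{\xi>0\}$ and, near the origin, $C=\{\xi>\psi(\eta,\zeta)\}$ with $\psi$ convex. Moreover, uniformly for small $\zeta$,
\begin{equation}\label{taylor}
\psi(\eta,\zeta)=\tfrac12\ip{M(\zeta)\eta}{\eta}+o(\|\eta\|^2),
\end{equation}
where $M(\zeta)$ is continuous and positive definite.
\end{lemma}
\begin{proof}
Choose a point of the $C^2$ piece where the second fundamental form has maximal rank $s$. The rank is constant nearby. Write $\partial C$ as the graph of a convex function $\psi$ over the tangent plane at that point. By the constant rank theorem, $\{\nabla\psi=0\}$ is locally a manifold of dimension $l-1-s$. It is also convex, being the set of minimizers of $\psi$. So it is an open piece of the subspace $\ker\nabla^2\psi(0)$. Take $\zeta$ along this subspace and apply Taylor's formula in $\eta$.
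\end{proof}

\subsection{Definable functions}

\emph{Definable} means definable in the o-minimal structure $\R_{\rm an}^{\R}$, which contains all semi-algebraic and globally subanalytic sets and all real power functions. We use the following facts \cite{Mi,DM}.
\begin{itemize}
\item[(D1)] Definability is preserved by first-order formulas. Definable subsets of $\R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection.
\item[(D2)] A definable function $\varphi:(0,t_0)\to\R$ is $C^1$ near $0$. Either it vanishes near $0$, or $\varphi(t)\sim ct^a$ and $t\dot\varphi/\varphi\to a$ as $t\downarrow0$, for some $c\ne0$ and $a\in\R$. In particular $t\dot\varphi\to0$ if $\varphi$ is bounded.
\end{itemize}

\section{The algorithm with barrier kernels}

Fix $\mu>0$, a barrier $\phi_1$ of $C$, and the Itakura--Saito kernel $\phi_2(y)=-\mu\sum_{j=1}^m\log y^{(j)}$. Write $z=(x,y)$ and $\phi(z)=\phi_1(x)+\phi_2(y)$.

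\begin{algorithm}[\cite{GZ}]\label{alg}
Choose $z_0\in{\rm dom}\,L\cap{\rm dom}\,\phi$ and set $z_{-2}=z_{-1}=z_0$. Choose $\alpha_{1k},\beta_{1k}\in[0,\alpha_1]$ and $\alpha_{2k},\beta_{2k}\in[0,\alpha_2]$. For $k\ge0$, let
\begin{align*}
x_{k+1}=\arg\min_x\{&f(x)+\ip{x}{\nabla_xQ(x_k,y_k)}+D_{\phi_1}(x,x_k)\\
&+\alpha_{1k}\ip{x}{x_{k-1}-x_k}+\alpha_{2k}\ip{x}{x_{k-2}-x_{k-1}}\},\\
y_{k+1}=\arg\min_y\{&g(y)+\ip{y}{\nabla_yQ(x_{k+1},y_k)}+D_{\phi_2}(y,y_k)\\
&+\beta_{1k}\ip{y}{y_{k-1}-y_k}+\beta_{2k}\ip{y}{y_{k-2}-y_{k-1}}\}.
\end{align*}
\end{algorithm}

\begin{Assumption}\label{ass}
(i) The functions $f,g$ are convex and lower semicontinuous. Their domains $X\subset\overline C$ and $Y\subset\R^m_+$ are compact and meet $C$ and $\R^m_{++}$, respectively.

(ii) $Q$ is $C^1$ near $X\times Y$, and $\nabla Q$ is $\ell$-Lipschitz on $X\times Y$.

(iii) $\nabla^2\phi\succeq\theta I$ on $(X\times Y)\cap{\rm dom}\,\phi$, and $\ell+2(\alpha_1+\alpha_2)<\theta$.
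\end{Assumption}

Part (iii) is the parameter condition of \cite{GZ}, with one constant for both blocks. Under (i) and (ii), each subproblem has a unique solution in the domain of its kernel. The optimality conditions read
\begin{multline}\label{opt}
\nabla\phi(z_k)-\nabla\phi(z_{k+1})-\big(\nabla_xQ(x_k,y_k),\nabla_yQ(x_{k+1},y_k)\big)\\
+T_{1k}(z_k-z_{k-1})+T_{2k}(z_{k-1}-z_{k-2})\in\partial f(x_{k+1})\times\partial g(y_{k+1}),
\end{multline}
where $T_{ik}$ is diagonal, with entries $\alpha_{ik}$ on the first block and $\beta_{ik}$ on the second. Put
$$\triangle_k=\|z_k-z_{k-1}\|,\qquad \Sigma_k=\ip{\nabla\phi(z_k)-\nabla\phi(z_{k-1})}{z_k-z_{k-1}}\ge\theta\triangle_k^2,$$
and let $H_k=L(z_k)+\frac{\alpha_1+\alpha_2}2\triangle_k^2+\frac{\alpha_2}2\triangle_{k-1}^2$ be the benefit function of \cite{GZ}.

\begin{lemma}\label{descent}
Under Assumption \ref{ass}, $H_{k-1}-H_k\ge\Sigma_k-\frac\theta2\triangle_k^2\ge\frac12\Sigma_k$ for $k\ge1$.
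\end{lemma}
\begin{proof}
Combine the subgradient inequalities from \eqref{opt} with the descent lemma in each block and Young's inequality. This gives
$$L(z_{k-1})-L(z_k)\ge\Sigma_k-\tfrac\ell2\triangle_k^2-\tfrac{\alpha_1}2(\triangle_k^2+\triangle_{k-1}^2)-\tfrac{\alpha_2}2(\triangle_k^2+\triangle_{k-2}^2).$$
Hence $H_{k-1}-H_k\ge\Sigma_k-(\frac\ell2+\alpha_1+\alpha_2)\triangle_k^2$.
\end{proof}

The remaining notation is local to each subsection.

\subsection{Non-convergence on curved domains}

Let $C$ be curved and $m\ge2$. The algorithm commutes with rigid motions of $\R^l$, so we use the coordinates of Lemma \ref{chart}. Let $X$ be the intersection of $\overline C$ with a closed ball centred at the origin; if $C$ is bounded, we may take $X=\overline C$. Let
\begin{equation}\label{fg}
Y=[0,2]^m,\qquad f=\iota_X,\qquad g=\iota_Y,
\end{equation}
and let $\theta>0$ satisfy $\nabla^2\phi\succeq\theta I$ on $(X\times Y)\cap{\rm dom}\,\phi$.

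Write $y=(b,y')$, where $b=y^{(1)}$, and put $\tau=-\log b$. Give weight $2$ to $\xi$, weight $1$ to $\eta$, and weight $0$ to $\zeta$ and $y'$. Let $\Lambda$ be the diagonal matrix of these weights, let $D_b=b^\Lambda$, and let $\Pi$ be the projector onto the coordinates of weight $0$. The rescaled variable is
$$q=D_b^{-1}(x,y')\in\R^{l+m-1}.$$
Its coordinate with index $n=l+1$ is $y^{(2)}$. For a small $\delta>0$ put
$$\Omega=\{(\xi,\eta,\zeta,y'):\ \xi>\tfrac12\ip{M(\zeta)\eta}{\eta},\ \|\zeta\|<\delta,\ y'\in(0,2)^{m-1}\}.$$
By \eqref{taylor}, the convex functions $b^{-2}\psi(b\eta,\zeta)$ converge locally uniformly to $\frac12\ip{M(\zeta)\eta}{\eta}$ as $b\downarrow0$. So $\Omega$ is open and convex, and it is invariant under every $D_b$. For small $b$, the map $D_b$ sends any given compact subset of $\Omega$ into the interior of $X\times[0,2]^{m-1}$.

Let $\Phi(x,y')=\phi_1(x)-\mu\sum_{j\ge2}\log y^{(j)}$ and define
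\begin{equation}\label{drift}
G(\tau,q)=D_b\nabla^2\Phi(D_bq)D_b,\quad v=\Lambda q,\quad N=\ip{Gv}{v},\quad A(\tau,q)=\frac{Gv}{\mu+N}.
\end{equation}
We call $A$ the \emph{drift}. It does not depend on $y'$, and its $y'$-components vanish. For $t>0$ the definitions give
\begin{equation}\label{cov}
G(\tau-\log t,q)=D_tG(\tau,D_tq)D_t,\qquad A(\tau-\log t,q)=D_tA(\tau,D_tq).
\end{equation}

\begin{lemma}\label{hess}
Let $K\subset\Omega$ be a closed ball. There is $\tau_*$ such that on $[\tau_*,\infty)\times K$ we have $G\succeq\theta\Pi$, the matrices $G$ and $G^{-1}$ are bounded, and $G$ and $A$ are Lipschitz in $(\tau,q)$.
\end{lemma}
\begin{proof}
Clearly $G\succeq\theta D_b^2\succeq\theta\Pi$. The $y'$-block of $G$ is explicit, so only the $x$-block needs attention. It is bounded by (B2), because $D_b^{-1}C$ contains a fixed ball around each point concerned.

Suppose that $G^{-1}$ is unbounded as $\tau\to\infty$. Then there are $\tau_j\to\infty$, points $q_j\to q$ in $K$ and unit vectors $u_j\to u$ with $\ip{G(\tau_j,q_j)u_j}{u_j}\to0$. Since $G\succeq\theta\Pi$, we have $\Pi u=0$. By (B1) and \eqref{taylor}, $q+tu\in\overline\Omega$ for all $t\in\R$. But $\overline\Omega$ contains no line.

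Now (B3) bounds the derivative of $G$ in $q$, and \eqref{cov} bounds its derivative in $\tau$. The claim for $A$ follows.
\end{proof}

The next lemma is where curvature is decisive.

\begin{lemma}\label{curl}
Suppose that $A(\tau,q)\to A_\infty(q)$ as $\tau\to\infty$, for every $q\in\Omega$. Then the convergence is locally uniform, and there is a point at which $A_\infty$ is differentiable with a non-symmetric Jacobian.
\end{lemma}
\begin{proof}
By Lemma \ref{hess}, the convergence is locally uniform and $A_\infty$ is locally Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. If the conclusion fails, then $A_\infty$ is curl-free on the convex set $\Omega$, so $A_\infty=\nabla\chi$ for some $\chi\in C^1(\Omega)$.

By \eqref{cov}, $A_\infty(q)=D_tA_\infty(D_tq)$. Hence $\chi(D_tq)-\chi(q)$ does not depend on $q$. Differentiating at $t=1$, we see that
$$\ip{A_\infty(q)}{\Lambda q}=\lim_{\tau\to\infty}\frac{N(\tau,q)}{\mu+N(\tau,q)}$$
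is constant on $\Omega$. As $N(\cdot,q)$ is bounded, it converges to a finite limit that does not depend on $q$. By (B1) there is therefore one $t>0$ such that $q+t\Lambda q\in\overline\Omega$ for all $q\in\Omega$. This says that
$$\xi>\tfrac12\ip{M(\zeta)\eta}{\eta}\quad\Longrightarrow\quad(1+2t)\xi\ge(1+t)^2\,\tfrac12\ip{M(\zeta)\eta}{\eta}.$$
Since $(1+t)^2>1+2t$, this is false near any boundary point with $\eta\ne0$.
\end{proof}

Let $h$ be an everywhere positive polynomial in $q$ of degree at most $4$, and let $\varepsilon>0$. We take
\begin{equation}\label{Qh}
Q(x,y)=\varepsilon\,b^8\,h\big(D_b^{-1}(x,y')\big).
\end{equation}
All weights are at most $2$, so $Q$ is a polynomial of degree at most $12$. It is nonnegative, and it vanishes where $\xi=0$, $\eta=0$ and $b=0$. Thus $\min L=0$. Put
$$F=\frac{\nabla h}{8h},\qquad \omega=A-F,\qquad \gamma_k=8\varepsilon b_k^8h(q_k).$$
A subscript $k$ denotes evaluation at $(\tau_k,q_k)$. The following lemma says that $q_k$ moves at an acute angle to $\omega$.

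\begin{lemma}\label{reduce}
Let $K\subset\Omega$ be a closed ball and let $\kappa=(\alpha_1+\alpha_2)/\theta<1/2$. There is $c_1\in(0,1)$, independent of $h$ and $\varepsilon$, with the following property. For all $h$ and $\varepsilon$ there is $b_*>0$ such that, if $q_j\in K$ and $b_j\le b_*$ for all $j\le k$, then:
\begin{itemize}
\item[\rm(i)] $V_k:=(q_{k+1}-q_k)/\gamma_k=O(1)$ and $\tau_{k+1}-\tau_k=O(\gamma_k)$;
\item[\rm(ii)] if $\|\omega_k\|\le c_1$, then $c_1\gamma_k\le\tau_{k+1}-\tau_k\le\gamma_k/c_1$;
\item[\rm(iii)] if a vector $a$ satisfies $\|\omega_k-a\|\le c_1\|a\|$, then $\ip{V_k}{a}\ge c_1\|a\|^2-O(b_k^2)$.
\end{itemize}
The number $b_*$ and the implied constants may depend on $h$ and $\varepsilon$. They do not depend on $k$, on $z_0$ or on the inertial sequences.
\end{lemma}
\begin{proof}
\emph{Step 1: size of the steps.} Order the variables as $z=(x,y',b)$ and put
$$\hat D_k={\rm diag}(D_{b_k},b_k),\qquad \hat G_k={\rm diag}(G_k,\mu),\qquad r_k=\hat D_k^{-1}(z_{k+1}-z_k).$$
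Apply Lemma \ref{hess} on a slightly larger ball, together with the inverse function theorem. For every small vector $a$, the equation $\hat D_k(\nabla\phi(z)-\nabla\phi(z_k))=a$ has a solution $z=z_k+\hat D_kr$ with $\hat G_kr=a+O(\|a\|^2)$. The equation splits into the two blocks, and its solution is interior to $X\times Y$. So, when the scaled gradient and inertial terms in \eqref{opt} are small, $z_{k+1}$ is obtained in this way and the constraints are inactive.

From \eqref{Qh},
$$\hat D_k\nabla Q(z_k)=\gamma_k\big(F_k,\ 1-\ip{F_k}{v_k}\big).$$
Hence $\|\nabla Q(z_k)\|_{z_k}^*\le M_0b_k^8$ for some constant $M_0$. Evaluating $\nabla_yQ$ at $(x_{k+1},y_k)$ changes the scaled gradient by $O(b_k^8\|r_k\|)$.

We claim that $\|z_{k+1}-z_k\|_{z_k}\le4M_0b_k^8$. Suppose this holds for the earlier indices. Then $b_{k-1}/b_k$ and $b_{k-2}/b_k$ equal $1+O(b_k^8)$. Since $\nabla^2\phi\succeq\theta I$, the inertial terms have dual norm at most $(\kappa+o(1))4M_0b_k^8$, where $o(1)$ refers to $b_*\to0$. As $1+4\kappa<3$, the claim follows for small $b_*$. This proves (i).

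\emph{Step 2: the equation for $q_k$.} After multiplication by $\hat D_k$, the inertial terms in a coordinate of positive weight, or in the coordinate $b$, are $O(b_k^{10})$. In the other coordinates the increments of $z$ and $q$ coincide. So, writing $T_{ik}$ also for its restriction to $(x,y')$,
$$\hat G_kr_k=-\gamma_k\big(F_k,\ 1-\ip{F_k}{v_k}\big)+\gamma_k(J_k,0)+O(b_k^{10}),\qquad J_k=\Pi(T_{1k}V_{k-1}+T_{2k}V_{k-2}),$$
with $V_{-1}=V_{-2}=0$. The last coordinate gives
\begin{equation}\label{clock}
\tau_{k+1}-\tau_k=\frac{\gamma_k}{\mu}\big(1-\ip{F_k}{v_k}\big)+O(b_k^{10}).
\end{equation}
Since $1-\ip Fv=\mu/(\mu+N)+\ip\omega v$, assertion (ii) follows for small $c_1$.

Next, $q_{k+1}-q_k$ is the $(x,y')$-part of $r_k$ plus $(\tau_{k+1}-\tau_k)v_k+O(b_k^{16})$. Define $\bar G$ by $\bar G^{-1}=G^{-1}+vv^T/\mu$. Then $\bar G^{-1}A=v/\mu$. Also $\bar G^{-1}\Pi=G^{-1}\Pi$, because $\Pi v=0$. Using \eqref{clock}, we obtain
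\begin{equation}\label{red}
\bar G_kV_k=\omega_k+J_k+O(b_k^2).
\end{equation}

\emph{Step 3: the angle condition.} Let $|\cdot|_k$ be the norm defined by $\bar G_k$, and let $|\cdot|_k^*$ be its dual. We have $\Pi\bar G^{-1}\Pi=\Pi G^{-1}\Pi\preceq\Pi/\theta$, so
$$|J_k|_k^*\le\kappa\max\{|V_{k-1}|_k,|V_{k-2}|_k\}.$$
By (i), $\omega$ and $\bar G$ change by $O(b_k^8)$ in one step. Induction in \eqref{red} now gives $|V_k|_k\le|\omega_k|_k^*/(1-\kappa)+M_1b_k^2$ for a suitable $M_1$. Hence
$$|\bar G_kV_k-\omega_k|_k^*\le\frac{\kappa}{1-\kappa}|\omega_k|_k^*+O(b_k^2),\qquad\text{where }\frac\kappa{1-\kappa}<1.$$
By Lemma \ref{hess} there are $c_0,C_0>0$, independent of $h$ and $\varepsilon$, such that
$$\ip{V_k}{\omega_k}\ge c_0\|\omega_k\|^2-O(b_k^2),\qquad\|V_k\|\le C_0\|\omega_k\|+O(b_k^2).$$
If $\|\omega_k-a\|\le c_1\|a\|$ with $c_1\le1/2$, then $\ip{V_k}{a}\ge(c_0/4-2C_0c_1)\|a\|^2-O(b_k^2)$. This gives (iii) for small $c_1$.
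\end{proof}

\begin{theorem}\label{thcurved}
Let $C$ be curved, let $\phi_1$ be any barrier of $C$, and let $m\ge2$. Take $f,g$ and $\theta$ as in \eqref{fg}, and let $2(\alpha_1+\alpha_2)<\theta$. There is a nonnegative polynomial $Q_0$ of degree at most $12$ with the following property. For every $\varepsilon>0$ there is a nonempty open set of starting points from which Algorithm \ref{alg}, with $Q=\varepsilon Q_0$ and any choice of the inertial sequences, satisfies
$$L(z_k)-\min L=O(1/k)\qquad\text{and}\qquad\liminf_{k\to\infty}y_k^{(2)}<\limsup_{k\to\infty}y_k^{(2)}.$$
Assumption \ref{ass} holds for all small $\varepsilon$.
\end{theorem}
\begin{proof}
We choose a point $\bar q\in\Omega$ with $y'=(1,\dots,1)$, a closed ball $K\subset\Omega$ around it, and the constant $c_1$ of Lemma \ref{reduce}. We then construct $h$ and a region that the iterates cannot leave, on which $q\in K$ and $\|\omega\|\le c_1$. The number $b_*$ is chosen last, and $b_0<b_*$.

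In such a region, Lemma \ref{reduce}(ii) shows that $b_k$ decreases and that $b_{k+1}^{-8}-b_k^{-8}$ is bounded below by a positive constant. Hence
\begin{equation}\label{run}
L(z_k)=O(1/k),\qquad\tau_k\to\infty,\qquad\gamma_k\to0,\qquad\sum_k\gamma_k=\infty.
\end{equation}

\emph{Case 1: the drift does not converge.} Suppose that, for some $\bar q$ and some $i\le l$, the component $A_i(\tau,\bar q)$ has no limit as $\tau\to\infty$. Define a positive definite matrix $P$ by $\ip{Pp}{p}=\sum_{t\ne n}p_t^2+(p_n-p_i)^2$, and put
\begin{gather*}
h(q)=1+4\lambda\ip{P(q-\bar q)}{q-\bar q},\\
E(\tau,q)=A(\tau,\bar q)-\lambda P(q-\bar q),\qquad U=\ip{P^{-1}E}{E}.
\end{gather*}
Consider the region $U<R^2/\lambda^2$, where $\lambda\ge R\ge1$. On it $E$ is bounded, so $\|q-\bar q\|\le C_1/\lambda$ and $|h-1|\le C_1/\lambda$. For large $\lambda$ it follows that
$$\|\omega-E\|\le C_1/\lambda.$$
Here $C_1$ denotes constants independent of $R$ and $\lambda$. For fixed $R$ and large $\lambda$ we also have $q\in K$ and $\|\omega\|\le c_1$ on the region.

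If $R$ is large and $U_k\ge R^2/(2\lambda^2)$, then Lemma \ref{reduce}(iii) applies with $a=E_k$. Since $A$ is Lipschitz in $\tau$,
$$U_{k+1}-U_k\le\gamma_k\big(-2c_1\lambda\|E_k\|^2+C_1\|E_k\|+O(b_k^2)\big).$$
This is negative if $R$ is large and $b_*$ is small. If instead $U_k<R^2/(2\lambda^2)$, a step of size $O(b_*^8)$ cannot leave the region. So the region is invariant.

Since $A_n=0$, we have $(P^{-1}A)_n=A_i$. Therefore
$$\big|\lambda(y_k^{(2)}-1)-A_i(\tau_k,\bar q)\big|\le C_1R/\lambda .$$
By \eqref{run} and Lemma \ref{hess}, the sequence $A_i(\tau_k,\bar q)$ has the same upper and lower limits as $A_i(\tau,\bar q)$. So $y_k^{(2)}$ does not converge if $\lambda$ is large.

\emph{Case 2: the drift converges at every point.} By Lemma \ref{curl}, choose $\bar q$ at which $A_\infty$ has a Jacobian $B$ with $\sigma:=(B_{ji}-B_{ij})/2>0$ for some $i,j\le l$. The rows and columns of $B$ with index greater than $l$ vanish. Put
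$$W(p)=(p_i^2+p_j^2-1)^2+(p_n-p_i)^2+\sum_{t\notin\{i,j,n\}}p_t^2 .$$
This function has no critical point with $0<W<1$, and $W(p)\ge\|p\|^2/3-2$. Let $\vartheta$ be the multivalued polar angle of $(p_i,p_j)$.

Let $S$ be the symmetric matrix defined as follows. On the $\{i,j\}$-block it is the symmetric part of $B$. For $t\notin\{i,j\}$ we set $S_{ti}=B_{ti}$ and $S_{tj}=B_{tj}$. All entries outside rows and columns $i,j$ are zero. Then $(B-S)p$ equals $\sigma(p_i\mathbf e_j-p_j\mathbf e_i)$ plus terms linear in the $p_t$ with $t\notin\{i,j,n\}$. Hence, for a constant $C_2$ and all $w\le1/100$,
$$\|(B-S)p-\sigma\nabla\vartheta(p)\|\le C_2\sqrt w\qquad\text{on }\{W\le w\}.$$

With $\bar A=A_\infty(\bar q)$ and $u=q-\bar q$, define
$$h(q)=1+8\ip{\bar A}{u}+32\ip{\bar A}{u}^2+4\ip{Su}{u}+8\lambda\rho^2W(u/\rho).$$
Then $h\ge\frac12+(\frac83\lambda-4\|S\|)\|u\|^2-16\lambda\rho^2$. So $h$ is positive everywhere if $\lambda$ is large and then $\rho$ is small. For fixed $\lambda$ and bounded $p$, as $\rho\to0$,
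\begin{align*}
F(\bar q+\rho p)&=\bar A+\rho Sp+\rho\lambda\nabla W(p)+O(\rho^2),\\
A_\infty(\bar q+\rho p)&=\bar A+\rho Bp+o(\rho).
\end{align*}
Put $\Psi=\sigma\vartheta-\lambda W$. Given $w$ and $\lambda$, for small $\rho$ and then small $b_*$ we obtain
\begin{equation}\label{tube}
\|\rho^{-1}\omega(\tau,\bar q+\rho p)-\nabla\Psi(p)\|\le(C_2+1)\sqrt w\qquad\text{on }\{W\le w\}.
\end{equation}
The vector $p_i\mathbf e_j-p_j(\mathbf e_i+\mathbf e_n)$ has norm at most $2$ on this set. The derivative of $W$ along it is $0$, and that of $\vartheta$ is $1$. Thus $\|\nabla\Psi\|\ge\sigma/2$, whatever $\lambda$ is.

We now fix the constants in order.
\begin{enumerate}
\item Choose $w\le1/100$ with $(C_2+1)\sqrt w\le c_1\sigma/2$.
\item Choose $\lambda\ge2\|S\|$ so large that $\sigma\|\nabla\vartheta\|+(C_2+1)\sqrt w\le c_1\lambda\|\nabla W\|$ on the shell $\{w/2\le W\le w\}$.
\item Choose $\rho$, and then $b_*$, so small that $h>0$, that \eqref{tube} holds, and that $q\in K$ and $\|\omega\|\le c_1$ on the tube $\{W(p)\le w\}$.
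\end{enumerate}

Let $p^k=(q_k-\bar q)/\rho$. In the shell, Lemma \ref{reduce}(iii) with $a=-\rho\lambda\nabla W$ gives
$$W(p^{k+1})-W(p^k)\le-\gamma_k\big(c_1\lambda\|\nabla W(p^k)\|^2-O(b_k^2)\big).$$
This is negative for small $b_*$. As the steps are $O(b_*^8)$, the open tube $\{W<w\}$ is invariant.

Throughout the tube, Lemma \ref{reduce}(iii) also applies with $a=\rho\nabla\Psi$. Continuing $\vartheta$ along the steps, we get
$$\Psi(p^{k+1})-\Psi(p^k)\ge\gamma_k\big(c_1\sigma^2/4-O(b_k^2)\big).$$
By \eqref{run}, $\vartheta(p^k)\to\infty$, with increments tending to zero. In the tube $|p_n-p_i|\le0.1$ and $|p_i^2+p_j^2-1|\le0.1$. Hence $y_k^{(2)}=1+\rho p^k_n$ is infinitely often above $1+\rho/2$ and infinitely often below $1-\rho/2$.

In both cases $h$ was chosen independently of $\varepsilon$. The starting points in the invariant region with $b_0<b_*$ form a nonempty open set. Finally, the Lipschitz constant of $\nabla Q$ on $X\times Y$ is proportional to $\varepsilon$.
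\end{proof}

\subsection{Convergence on polyhedra}

Now let $C$ be a polyhedron, and let $\phi_1$ be $\mu$ times its logarithmic barrier. Then $\phi=-\mu\sum_{i=1}^n\log s_i$, where the affine functions $s_i(z)$ are the slacks of $C$ and the coordinates of $y$. Multiplying them by positive constants, we arrange that $s_i\le1$ on $X\times Y$. We take
\begin{equation}\label{theta}
\theta=\lambda_{\min}\Big(\mu\sum_{i=1}^n\nabla s_i\nabla s_i^T\Big)>0,
\end{equation}
which satisfies $\nabla^2\phi\succeq\theta I$ on $(X\times Y)\cap{\rm dom}\,\phi$. In this subsection Assumption \ref{ass} holds with this $\theta$, and $f,g,Q$ are definable. Dividing the subproblems by $\mu$, we may assume that $\mu=1$. Put
$$s_k=(s_i(z_k))_{i\le n},\quad u_k=-\log s_k\ge0,\quad d_k=u_k-u_{k-1},\quad \|p\|_k^2=\sum_i(1-\tfrac34s_{k,i})p_i^2.$$
Operations on vectors are taken componentwise, and $c$ denotes positive constants.

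We construct a finite sequence of benefit functions. Each removes one direction in which $u_k$ escapes to infinity. The following definition records what is preserved.

\begin{definition}\label{stage}
A \emph{stage} consists of a subspace $\mathcal V\subset\R^n$ with orthogonal projector $P$, numbers $0<\gamma_k\le e_k\to0$ and $r_k\ge0$, a definable set $Z\subset(0,1]^n\times(0,1)\times\mathcal V\times\R_+$, and constants $c,\delta>0$. With $p_k=Pd_k/\gamma_k$ and $S_k=\|p_k\|+r_k$, we require the following for all large $k$.
\begin{itemize}
\item[(a)] $\triangle_k\le\gamma_kr_k$ and $e_{k-1}/e_k\ge1+c\gamma_kS_k^2$.
\item[(b)] If $S_k\le e_k^{-\delta}$, then $(s_k,e_k,p_k,r_k)\in Z$ and $e_{k-1}/e_k\ge1+\gamma_k(\|p_k\|_k^2+cr_k^2)$.
\item[(c)] For each $i$, either $\mathbf e_i\in\mathcal V$ or $s_{k,i}\le e_k^\delta$.
\end{itemize}
We also require a chain rule.
\begin{itemize}
\item[(d)] If $(s,e,p,r)(t)$ is a definable curve in $Z$ on which $e\to0$ and $p,r$ stay bounded as $t\downarrow0$, then $t\dot e/e=\ip{p}{t\dot s/s}+o(r+e^\delta)$.
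\end{itemize}
\end{definition}
These properties remain true when $\delta$ is decreased.

\begin{lemma}\label{first}
If $\{z_k\}$ is not eventually constant, then $d_k\to0$ and there is a stage with $\mathcal V=\R^n$.
\end{lemma}
\begin{proof}
We have $\Sigma_k=\sum_it_i$, where
$$t_i=\frac{(s_{k,i}-s_{k-1,i})^2}{s_{k,i}s_{k-1,i}}=4\sinh^2(d_{k,i}/2)\ge d_{k,i}^2.$$
By \eqref{theta}, $\theta\triangle_k^2\le\sum_is_{k,i}t_i$. So Lemma \ref{descent} gives $H_{k-1}-H_k\ge\|d_k\|_k^2+\frac\theta4\triangle_k^2$. Let
$$E_k=H_k+\tfrac\theta{12}(2\triangle_k^2+\triangle_{k-1}^2)=:L(z_k)+a_1\triangle_k^2+a_2\triangle_{k-1}^2$$
and $\varrho_k^2=\triangle_k^2+\triangle_{k-1}^2+\triangle_{k-2}^2$. Then
$$E_{k-1}-E_k\ge\|d_k\|_k^2+\tfrac\theta{12}\varrho_k^2.$$
Thus $E_k$ decreases to a finite limit $E_\infty$, and $d_k\to0$. Put $e_k=\gamma_k=E_k-E_\infty>0$ and $r_k=\varrho_k/e_k$. The inequalities in (a) and (b) follow, and (c) is trivial.

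Let $Z$ consist of the tuples $(s,e,p,r)$ for which there are $z\in X\times Y$ with slacks $s$, a vector $\xi\in\partial L(z)$, and vectors $v,v',\tilde p$ such that
\begin{gather*}
e=L(z)+a_1\|v\|^2+a_2\|v'\|^2-E_\infty,\qquad\|v\|,\|v'\|\le er,\\
\Big\|\xi-e\sum_i\tilde p_i\nabla s_i/s_i\Big\|\le(2\ell+\alpha_1+\alpha_2)er,\qquad\|\tilde p-p\|\le e\|p\|^2.
\end{gather*}
By \eqref{opt}, $(s_k,e_k,p_k,r_k)\in Z$ for large $k$: take for $v,v'$ the last two steps, and take $\tilde p=(1-\exp(-d_k))/e_k$.

Along a curve as in (d), choose these witnesses definably. Since $f$ and $g$ are convex, $\frac d{dt}L(z(t))=\ip{\xi}{\dot z}$. Indeed, if $\xi'\in\partial f(x(t))$, then the function $t'\mapsto f(x(t'))-\ip{\xi'}{x(t')}$ is minimal at $t'=t$, and similarly for $g$. By (D2), the quantities $t\dot z$, $t\dot v$ and $t\dot v'$ tend to zero, and $t\dot s/s$ is bounded. Hence $t\dot e/e=\ip p{t\dot s/s}+o(r)+O(e)$. This is (d) with $\delta=1/2$.
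\end{proof}

For a given stage put $\tau_k=-\log e_k$ and $w_k=Pu_k/\tau_k$.

\begin{lemma}\label{euler}
For every stage, $\liminf S_k>0$. Moreover, for each $w\in\mathcal V$ there is $\nu\in(0,\delta]$ such that, for large $k$,
\begin{equation}\label{eul}
\|w_k-w\|\le\nu\ \text{ and }\ S_k\le e_k^{-\nu}\quad\Longrightarrow\quad|\ip{p_k}{w}-1|\le e_k^\nu .
\end{equation}
\end{lemma}
\begin{proof}
If $\liminf S_k=0$, then (b) and (D1) give a definable curve in $Z$ on which $e,p,r\to0$. Then (d) gives $t\dot e/e\to0$, contrary to (D2).

Suppose that \eqref{eul} fails for every $\nu$. On the part of $Z$ where $\ip pw\ne1$, consider
$$\mathcal M=\frac{(1+\|p\|+r)\exp\|P\log s-w\log e\|_1}{\min\{1,|\ip pw-1|\}}\ge1 .$$
This function is definable, because the exponential is a product of maxima of real monomials in $s$ and $e$. Along a subsequence of the tuples in (b) we have $\mathcal M\le e_k^{-o(1)}$.

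By (D1) and (D2), the infimum of $\mathcal M$ over $\{e=t\}$ is finite for small $t$ and behaves like $ct^{-a}$ with $a\ge0$. The subsequence forces $a=0$. So $\mathcal M$ is bounded on a definable curve with $e=t$. On that curve $p$ and $r$ are bounded, $P(t\dot s/s)\to w$, and $\ip pw$ stays away from $1$. This contradicts (d).
\end{proof}

\begin{lemma}\label{direction}
For every stage, the sequence $\{w_k\}$ converges.
\end{lemma}
\begin{proof}
Let $\lambda_k=\tau_k-\tau_{k-1}\ge\log(1+c\gamma_kS_k^2)>0$ and $\pi_k=Pd_k/\lambda_k$. Distinguishing whether $c\gamma_kS_k^2\le1$ or not, we find
\begin{equation}\label{pi}
\|\pi_k\|=O(1/S_k+\|d_k\|).
\end{equation}
So $\{\pi_k\}$ is bounded. With $\beta_k=\lambda_k/\tau_{k-1}$ we have
\begin{equation}\label{wrec}
w_k-w_{k-1}=\beta_k(\pi_k-w_k).
\end{equation}
Thus $w_k$ is a convex combination of $w_{k-1}$ and $\pi_k$, and $\{w_k\}$ is bounded. Let $w$ be a cluster point of least norm, and take $\nu$ from Lemma \ref{euler}.

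We claim that $\ip{\pi_k}{w_k-w}\to0$ along the indices with $\|w_{k-1}-w\|\le\nu/2$. Suppose that it stays away from zero on a subsequence of these indices. Then so does $\pi_k$. Hence $\lambda_k\to0$, so $\|w_k-w\|\le\nu$ eventually, and $S_k$ is bounded by \eqref{pi}. Pass to a further subsequence with $w_k\to w'$. Lemma \ref{euler}, applied at $w$ and at $w'$, gives $\ip{p_k}{w_k-w}\to0$. Since $\pi_k=(\gamma_k/\lambda_k)p_k$ and $\gamma_k/\lambda_k$ is bounded, this is a contradiction.

Put $\epsilon_k=\|w_k-w\|$. By the choice of $w$,
$$2\ip{w_k}{w_k-w}=\epsilon_k^2+\|w_k\|^2-\|w\|^2\ge\epsilon_k^2-o(1).$$
Take the inner product of \eqref{wrec} with $w_k-w$. Whenever $\epsilon_{k-1}\le\nu/2$, we get
$$(1+\beta_k)\epsilon_k^2\le\epsilon_{k-1}^2+\beta_k\,o(1).$$
So for each $\epsilon\in(0,\nu/2]$ and all large $k$, the bound $\epsilon_{k-1}\le\epsilon$ implies $\epsilon_k\le\epsilon$. As $w$ is a cluster point, $w_k\to w$.
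\end{proof}

\begin{lemma}\label{next}
Let $w=\lim w_k$ for a stage. If $w=0$, then $\sum_k\triangle_k<\infty$. If $w\ne0$, there is a stage with subspace $\mathcal V'=\mathcal V\cap w^\perp$.
\end{lemma}
\begin{proof}
Let $w=0$. By \eqref{eul}, $S_k>e_k^{-\nu}$ for large $k$, and we may assume that $\nu\le1/2$. We use (a). If $c\gamma_kS_k^2\le1$, then
$$e_{k-1}^\nu-e_k^\nu\ge c'e_k^\nu\gamma_kS_k^2\ge c'\triangle_k.$$
Otherwise $e_{k-1}\ge2e_k$ and $\triangle_k^2\le\gamma_k^2S_k^2\le e_{k-1}/c$, so again $e_{k-1}^\nu-e_k^\nu\ge c'\triangle_k$. Summation proves the first assertion.

Let $w\ne0$. Put $a=w/\|w\|^2$, and let $P'$ be the projector onto $\mathcal V'$. If $w_i\ne0$ and $\mathbf e_i\in\mathcal V$, then $u_{k,i}/\tau_k\to w_i$, so $w_i>0$. Together with (c), this allows us to decrease $\delta$ so that $\delta\le\min\{\nu,1\}$ and
\begin{equation}\label{supp}
s_{k,i}\le e_k^\delta\quad\text{whenever }a_i\ne0.
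\end{equation}
Put $\epsilon=\delta/8$ and call $k$ \emph{regular} if $S_k\le e_k^{-\epsilon}$. Let $J_k=e_k\exp\ip a{u_k}$. Then $\log J_k=o(\tau_k)$ and
$$J_{k-1}/J_k=(e_{k-1}/e_k)\exp(-\gamma_k\ip a{p_k}).$$

For regular $k$, \eqref{eul} gives $p_k=a+P'p_k+O(e_k^\delta)$. By \eqref{supp}, it follows that $\|p_k\|_k^2-\ip a{p_k}=\|P'p_k\|_k^2+O(e_k^{\delta/2})$. Since $\gamma_kS_k^4\le e_k^{1/2}$, property (b) yields
$$\log(J_{k-1}/J_k)\ge\gamma_k\big(\|P'p_k\|_k^2+cr_k^2-O(e_k^{\delta/2})\big).$$
For the other indices, $S_k\to\infty$, and $\gamma_k\ip a{p_k}=\ip a{d_k}$ is both $o(1)$ and $O(\gamma_kS_k)$. So (a) yields $J_{k-1}/J_k\ge1+\frac c2\gamma_kS_k^2$.

Following \cite{KMP}, we absorb the error by a small power. Let $K_k=J_k(1+e_k^\epsilon)$. By (a) and Lemma \ref{euler}, $e_{k-1}^\epsilon-e_k^\epsilon\ge c\gamma_ke_k^\epsilon$. As $\epsilon<\delta/2$, for large $k$ we obtain
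\begin{equation}\label{K}
\frac{K_{k-1}}{K_k}\ge
\begin{cases}
1+\gamma_k\big(\|P'p_k\|_k^2+c(r_k+e_k^{\epsilon/2})^2\big),&k\text{ regular},\\
1+c\gamma_kS_k^2,&\text{otherwise}.
\end{cases}
\end{equation}
So $K_k$ eventually decreases to a limit $K_\infty\ge0$. By the same argument, $J_k(1+\frac12e_k^\epsilon)$ eventually decreases to the same limit. Hence, for large $k$,
$$e_k':=K_k-K_\infty\ge\tfrac12J_ke_k^\epsilon\ge e_k .$$
Put $R_k=K_k/e'_k\ge1$ and $\gamma_k'=\gamma_k/R_k\le e_k'$, so that $p_k'=R_kP'p_k$. Put $r_k'=R_k(r_k+e_k^{\epsilon/2})$ for regular $k$, and $r_k'=R_kS_k$ otherwise. Let $\delta'=\epsilon$.

Let $Z'$ be the set of tuples $(s,e',p',r')$ obtained from $(s,e,p,r)\in Z$ by the formulas for regular indices, subject to $e\le e'<1$ and $|\ip pw-1|\le e^\delta$. It is definable.

We have $e'_{k-1}/e'_k-1=R_k(K_{k-1}/K_k-1)$, so \eqref{K} gives (a). If $k$ is not regular, then $S_k'\ge S_k>(e_k')^{-\epsilon}$, so \eqref{K} also gives (b). Property (c) follows from the old (c), from \eqref{supp} and from $e_k\le e_k'$.

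For (d), take a curve in $Z'$ as in that property and lift it definably to $Z$. On the lift $e\to0$, the quantities $r$ and $P'p$ are bounded, and $p=a+P'p+O(e^\delta)$. By the old (d),
$$t\dot K/K=t\dot e/e-\ip a{t\dot s/s}+O(e^\epsilon)=\ip{P'p}{t\dot s/s}+o(r+e^{\epsilon/2}).$$
Multiplication by $R$ gives $t\dot e'/e'=\ip{p'}{t\dot s/s}+o(r')$.
\end{proof}

\begin{theorem}\label{thpoly}
Let $C$ be a polyhedron and let $\phi_1$ be $\mu$ times its logarithmic barrier. Suppose that Assumption \ref{ass} holds with $\theta$ from \eqref{theta}, and that $f,g,Q$ are definable, for instance semi-algebraic. Then every sequence generated by Algorithm \ref{alg} satisfies $\sum_k\|z_{k+1}-z_k\|<\infty$ and converges to a critical point of $L$.
\end{theorem}
\begin{proof}
Finite length is clear if the sequence is eventually constant. Otherwise start from Lemma \ref{first} and apply Lemma \ref{next} repeatedly. The dimension of $\mathcal V$ drops each time, so after at most $n$ steps we reach a stage with $w=0$. Hence the length is finite, and $z_k$ converges to some $z^*=(x^*,y^*)$.

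For $x\in X\cap C$, relation \eqref{opt}, the convexity of $f$ and the three-point identity give
$$D_{\phi_1}(x,x_{k+1})-D_{\phi_1}(x,x_k)\le f(x)-f(x_{k+1})+\ip{\nabla_xQ(z^*)}{x-x^*}+o(1).$$
Since $D_{\phi_1}\ge0$, the right side cannot have a negative upper limit. By lower semicontinuity,
$$f(x)-f(x^*)+\ip{\nabla_xQ(z^*)}{x-x^*}\ge0.$$
This extends to all $x\in X$ by convexity along the segment from $x$ to $x_0$. So $-\nabla_xQ(z^*)\in\partial f(x^*)$. The second block is treated in the same way.
\end{proof}

\subsection{The characterization}

\begin{definition}
A barrier $\phi_1$ of $C$ is \emph{compatible} with $\phi_2$ if the following holds for all compact convex semi-algebraic sets $X,Y$ as in Assumption \ref{ass}(i). There is $\theta_0>0$ such that, with $f=\iota_X$ and $g=\iota_Y$, every sequence generated by Algorithm \ref{alg} converges whenever $Q$ is a polynomial and $\ell+2(\alpha_1+\alpha_2)<\theta_0$.
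\end{definition}

\begin{theorem}\label{thiff}
Let $C$ be an open convex semi-algebraic set that contains no line, and let $m\ge2$. Then $C$ has a barrier compatible with the Itakura--Saito kernel on $\R^m_{++}$ if and only if $C$ is a polyhedron.
\end{theorem}
\begin{proof}
If $C$ is a polyhedron, apply Theorem \ref{thpoly}. Otherwise $C$ is curved by Lemma \ref{semi}. Theorem \ref{thcurved}, with $\alpha_1=\alpha_2=0$ and small $\varepsilon$, then excludes every barrier and every $\theta_0$.
\end{proof}

\section{Examples}

\subsection{An explicit drift}

Let $C=\{\xi>\eta^2/2\}$ and $\phi_1=-\log(\xi-\eta^2/2)$. Here $G$ does not depend on $\tau$, and \eqref{drift} gives
$$(A_1,A_2)=\frac{(2,\,-\eta)}{d},\qquad \partial_\eta A_1-\partial_\xi A_2=\frac{\mu\eta}{d^2},\qquad d=(\mu+4)\xi-\Big(\frac\mu2+1\Big)\eta^2 .$$
So Case 2 of Theorem \ref{thcurved} applies at any point with $\eta\ne0$. The curl carries the factor $\mu$, the weight of the Itakura--Saito kernel. It is created by the second block.

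\subsection{Quadratic and conic constraints}

Balls in dimension at least two, Lorentz cones in dimension at least three, and positive definite cones of order at least two are curved. Theorem \ref{thcurved} applies to their usual logarithmic barriers. It applies equally to the universal barrier \cite{NN} and the entropic barrier \cite{BE} of any curved convex body.

The alternating order enters Lemma \ref{reduce} only through an error of size $O(b_k^{16})$. The theorem therefore also holds when both partial gradients are evaluated at $z_k$. Without inertia, that scheme is the ordinary Bregman gradient method. In particular, with the kernel
$$-\log(1-\|x\|^2)-\log y^{(1)}-\log y^{(2)},\qquad x\in\R^2,$$
this method has bounded non-convergent sequences for a polynomial objective in four variables, however small the constant step size is.

\subsection{The ball alone}

The second block cannot be omitted from Theorem \ref{thcurved}.

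\begin{proposition}\label{ball}
Let $m=0$, let $C$ be the open unit ball, and take $\phi_1=-\mu\log(1-\|x\|^2)$ and $f=\iota_{\overline C}$. If $Q$ is a polynomial and Assumption \ref{ass} holds, then $\{x_k\}$ has finite length.
\end{proposition}
\begin{proof}
Let $E_k=H_k+(2\Sigma_k+\Sigma_{k-1})/6$ and $\varrho_k^2=\Sigma_k+\Sigma_{k-1}+\Sigma_{k-2}$. By Lemma \ref{descent}, $E_{k-1}-E_k\ge\varrho_k^2/6$. So $E_k$ decreases to a limit $E_\infty$, and $\varrho_k\to0$. We may assume that $e_k=E_k-E_\infty>0$ for all $k$.

Put $t_k=(1-\|x_k\|^2)^{1/2}$. Since $\Sigma_k\to0$, self-concordance gives $\Sigma_k\asymp\|x_k-x_{k-1}\|_{x_k}^2$ and $t_{k+1}/t_k\to1$ \cite[Section 4.1]{N}. By \eqref{opt}, $\|\nabla Q(x_k)\|_{x_k}^*=O(\varrho_k)$.

Lift $x_k$ to the point $(x_k,t_k)$ of the unit sphere in $\R^{l+1}$. The norm $t_k\|\cdot\|_{x_k}$ is uniformly equivalent to the spherical norm. Hence $\triangle_k=O(t_k\varrho_k)$, and the spherical gradient of $Q$ is $O(\varrho_k/t_k)$. The {\L}ojasiewicz gradient inequality on the sphere \cite{BDL} gives $\vartheta\in[1/2,1)$ with $|Q(x_k)-E_\infty|^\vartheta=O(\varrho_k/t_k)$. As $E_k-Q(x_k)=O(\varrho_k^2)$, we also have $e_k^\vartheta=O(\varrho_k/t_k)$. By concavity,
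$$(t_{k+1}\varrho_{k+1})^2\le C_3\,t_k\varrho_k\,(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta})$$
for some constant $C_3$. Thus $2t_{k+1}\varrho_{k+1}\le t_k\varrho_k+C_3(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta})$, and $\sum_kt_k\varrho_k<\infty$.
\end{proof}

\section{Conclusion}

When a self-concordant barrier is paired with an Itakura--Saito block of dimension at least two, the shape of the domain decides whether convergence can be guaranteed. On a polyhedron, the logarithmic barrier gives convergence for definable data under the assumptions of Theorem \ref{thpoly}. On a curved domain, every self-concordant barrier fails on some polynomial problem, and neither smaller steps nor admissible inertia repair this. For semi-algebraic domains without lines these two cases are exhaustive. We have not treated a curved block paired with a Euclidean block, the case $m=1$, convex objectives on curved domains, or nonconvex nonsmooth terms on polyhedra.

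\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531--547.
\bibitem{Al} D. Alessandrini, Logarithmic limit sets of real semi-algebraic sets, Adv. Geom. 13 (2013) 155--190.
\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems, Math. Oper. Res. 35 (2010) 438--457.
\bibitem{BBT} H. H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity, Math. Oper. Res. 42 (2017) 330--348.
\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis, The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007) 1205--1223.
\bibitem{BP} J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553--603.
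\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program. 146 (2014) 459--494.
\bibitem{BE} S. Bubeck, R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, Math. Oper. Res. 44 (2019) 264--276.
\bibitem{CFS} H. Chen, J. Fan, A. M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536 (2026).
\bibitem{CS} H. Chen, A. M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035 (2026).
\bibitem{DMT} A. De Marchi, Y. Malitsky, A. B. Taylor, Mirror descent algorithms with logarithmic barriers, arXiv:2608.22834 (2026).
\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497--540.
\bibitem{F} S. Frankel, Complex geometry of convex domains that cover varieties, Acta Math. 163 (1989) 109--149.
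\bibitem{GZ} C. Guo, J. Zhao, Two-step inertial Bregman proximal alternating linearized minimization algorithm for nonconvex and nonsmooth problems, arXiv:2306.07614 (2023).
\bibitem{KMP} K. Kurdyka, T. Mostowski, A. Parusi\'nski, Proof of the gradient conjecture of R. Thom, Ann. of Math. 152 (2000) 763--792.
\bibitem{LW} W. Li, K. Wei, Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample, arXiv:2610.19853 (2026).
\bibitem{Mi} C. Miller, Expansions of the real field with power functions, Ann. Pure Appl. Logic 68 (1994) 79--94.
\bibitem{Mu} M. Muramatsu, Affine scaling algorithm fails for semidefinite programming, Math. Program. 83 (1998) 393--406.
\bibitem{N} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{NN} Y. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.
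\bibitem{PS} T. Pock, S. Sabach, Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems, SIAM J. Imaging Sci. 9 (2016) 1756--1787.
\end{thebibliography}

\end{document}
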